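\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\vn}{\boldsymbol{n}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vsigma}{\boldsymbol{\sigma}}
\newcommand{\diff}{\mathrm d}
\newcommand{\iu}{\mathrm i}
\newcommand{\HH}{\mathcal H}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Collecting $N$ Successes of Unknown Probability with the Minimum Expected Number of Quantum Simulator Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Inverse binomial sampling collects $N$ successes of unknown probability $p$ in $N/p$ trials on average. This letter solves the corresponding problem for a unitary simulator, with cost measured by the number of controlled calls to the simulator or its inverse. An explicit sequential rule is shown to deliver $N$ exact copies of the success state in at most $\lambda_N/\sqrt p$ calls on average, for all $N$ and $p$. Here $\lambda_N$ is the first Dirichlet eigenvalue of $(-\Delta)^{1/2}$ in the unit ball of $\mathbb R^{2N}$, and $\lambda_N=N+O(N^{1/3})$. No procedure has a smaller constant, provided that the success subspace is proper and has dimension at least $2$. For finding $N$ distinct marked items in a list, when these are numerous but form a small unknown fraction of it, the optimal constant is $\lambda_N/2$.
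\end{abstract}

\section{Introduction}
\label{sec: intro}

A Monte Carlo simulation of a rare event, such as a decoding failure, is commonly run until the event has occurred $N$ times. This rule, inverse binomial sampling \cite{Haldane45}, requires no knowledge of the probability $p$ of the event. It provides $N$ independent examples of the event, together with an estimate of $p$ whose normalized error is bounded for all $p$. Mendo \cite{Mendo09} obtained the sharp bound for the mean absolute error (MAE), and showed that the average cost $N/p$ is close to that of a fixed sample size chosen with knowledge of $p$. The main expense is thus the factor $1/p$. If the simulator can be run on a quantum computer, this factor becomes $1/\sqrt p$ \cite{Grover97} \cite{Brassard02}. The question addressed here is what then takes the place of $N/p$.

For one success and small known $p$, Grover search with optimal restarts takes about $1.380/\sqrt p$ calls on average \cite{Boyer98}. For unknown $p$ the same order is attained with a larger constant \cite{Boyer98} \cite{Brassard02}. Mizel \cite{Mizel09} found numerically that weak measurements reduce the penalty to a factor of about $1.5$, and further schedules have been proposed recently \cite{Fang26} \cite{Gutoiu26} \cite{Asawalertsak26}. For several successes the order of magnitude is known \cite{Klauck07} \cite{Cojocaru23} \cite{Apeldoorn24}. Sharp constants have been given for amplitude estimation with a fixed number of calls \cite{Lu23}, and for a cost measure that charges only the queried part of the state and not the running time \cite{Belovs23}. These works do not determine the minimum expected number of calls when $p$ is unknown.

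This letter determines that minimum, in the minimax sense, for every $N$. Only calls are counted; all other operations are free. The optimal rule does not measure the successes one at a time. It keeps their number in superposition, and passes each success coherently to the search for the next one. Its stopping time has an explicit distribution, which plays the role of the negative binomial. As $N$ grows, the guaranteed cost per success tends to $1/\sqrt p$, which is less than that of repeated Grover search with known $p$.

Several ideas are borrowed. Weak measurements of decreasing strength are from \cite{Mizel09}, and absorption without reflection by a time-reversed emitter is from \cite{Cirac97}. The lower bound uses the polynomial method \cite{Beals01}, the observation that finding several solutions forces zeros of the polynomial \cite{Aaronson05} \cite{Klauck07}, and a band-limited weight as in \cite{Gorecki20}.

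\section{Results}
\label{sec: results}

A \emph{simulator} is an unknown unitary operator $A$ on a finite-dimensional register. The initial state $\ket 0$ and the orthogonal projector $\Pi$ onto the success subspace are known. The success probability is $p=\|\Pi A\ket 0\|^2$, and the \emph{success state} is $\ket{\mathrm s}=\Pi A\ket 0/\sqrt p$. Measuring $\ket{\mathrm s}$ gives an outcome of the simulator conditioned on success.

A \emph{procedure} may use any number of registers and auxiliary systems. It may apply arbitrary quantum operations that do not depend on $A$, and decide from measurement outcomes when to stop. A \emph{call} applies $A$, $A^{-1}$ or the identity to one register. The choice of operator and register may be controlled by an auxiliary system. The number of calls is $\vn$ (bold type indicates random variables). A procedure \emph{collects $N$ successes} if, for every $A$ with $p>0$, it stops with probability $1$ and leaves $N$ designated registers in the state $\ket{\mathrm s}^{\otimes N}$.

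The rising factorial is denoted as $(x)_k$, the Bessel function of the first kind as $J_n$, and $F(x,y;\mu)$ stands for ${}_2F_1(x,y;\mu;p)$.

\subsection{Sampling rule and distribution of the number of calls}

For $0\le j<N$, let $\HH_j$ be the $L^2$ space of the probability density
\begin{equation}
N\binom{N-1}{j}(1-\rho)^j\rho^{N-1-j},\qquad 0<\rho<1.
\end{equation}
Let $\HH_N=\mathbb C$, where a polynomial $f$ is regarded as the element $f(0)$. The polynomials $\varphi_a(\rho)=(1-\rho)^a$, $a=0,1,\ldots$, satisfy
\begin{equation}
\label{eq: gram}
\langle\varphi_a,\varphi_{a'}\rangle_j=\prod_{l=j+1}^N\frac{l}{l+a+a'},\qquad 0\le j\le N.
\end{equation}
For $1\le i\le\min(n,N)$, define $K_{n,i}:\HH_{i-1}\to\HH_{i-1}$ and $T_{n,i}:\HH_{i-1}\to\HH_i$ on polynomials by
\begin{equation}
K_{n,i}\varphi_a=\frac{n-i-2a}{n+i+2a}\,\varphi_a,\qquad
T_{n,i}\varphi_a=\frac{2\sqrt{ni}}{n+i+2a}\,\varphi_a.
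\end{equation}
From \eqref{eq: gram} and the identity
\[
(n+i+2a)(n+i+2a')-(n-i-2a)(n-i-2a')=4n(i+a+a'),
\]
the map $f\mapsto(K_{n,i}f,T_{n,i}f)$ preserves inner products of polynomials. It therefore extends to an isometry from $\HH_{i-1}$ into $\HH_{i-1}\oplus\HH_i$. Let also
\begin{equation}
\eta_{n,i}=\frac{n-i}{n+i},\qquad \eta'_{n,i}=\frac{2\sqrt{ni}}{n+i},\qquad\text{so that}\quad \eta_{n,i}^2+\eta_{n,i}'^{\,2}=1.
\end{equation}

The rule uses $N$ registers, initially in state $\ket 0$, and an auxiliary system with space $\HH_0\oplus\cdots\oplus\HH_N$. The index $j$ of the summand is called the \emph{counter}. The auxiliary system starts in a unit vector $\psi\in\HH_0$, called the \emph{profile}. Step $n=1,2,\ldots$ makes one call, and consists of the following.
\begin{enumerate}
\item[(a)] Controlled on the counter $j<N$, apply to register $j+1$ the operator $A$ if $n-j$ is odd, or $(2\ket0\bra0-I)A^{-1}$ if $n-j$ is even.
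\item[(b)] For each $i$ with $1\le i\le\min(n,N)$ and $n-i$ even, consider the subspace in which register $i$ lies in the range of $\Pi$ and, if $i<N$, register $i+1$ is in state $\ket0$. On this subspace, transform the auxiliary components $(f,h)\in\HH_{i-1}\oplus\HH_i$ as
\begin{equation}
\label{eq: transfer}
(f,h)\mapsto
\begin{cases}
(-K_{n,i}f,\ \eta_{n,i}h+\eta'_{n,i}T_{n,i}f), & i<N,\\
(-K_{n,N}f,\ T_{n,N}f), & i=N.
\end{cases}
\end{equation}
\item[(c)] Measure whether the counter equals $N$, and stop if it does.
\end{enumerate}
The pairs $\{i-1,i\}$ in (b) are disjoint, and each map \eqref{eq: transfer} is a contraction independent of $A$. Thus (b) can be implemented as one outcome of a two-outcome measurement. The proof below shows that the other outcome has probability $0$.

Let $e_m$, $m\ge0$, be the orthonormal basis of $\HH_0$ formed by Jacobi (Zernike) polynomials,
\begin{equation}
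\label{eq: e}
e_m(\rho)=\sqrt{\frac{N+2m}{N}}\,\frac{(m+1)_{N-1}}{(N-1)!}\,{}_2F_1(-m,m+N;N;\rho).
\end{equation}
For $f\in\HH_0$, let $f_p(\rho)=p^{-N/2}f(\rho/p)$ for $\rho<p$, and $f_p(\rho)=0$ otherwise. The map $f\mapsto f_p$ is an isometry of $\HH_0$.

\begin{theorem}
\label{thm: law}
For every $N\ge1$ and every profile $\psi$, the rule collects $N$ successes, and
\begin{equation}
\label{eq: law}
\Pr[\vn=N+2m]=|\langle\psi_p,e_m\rangle_0|^2,\qquad m\ge0,\quad 0<p\le1.
\end{equation}
In particular, for $\psi$ proportional to $\varphi_a$ this probability equals
\begin{equation}
\label{eq: law a}
\frac{(2a+1)_N\,(N+2m)}{(N-1)!}\,p^N\left[\frac{(m+1)_{N-1}}{(a+1)_N}\,F(-m,m+N;N+a+1)\right]^2.
\end{equation}
\end{theorem}

\begin{proof}
Let $g=\Pi A\ket0$, $b=A\ket0-g$ and $v=A^{-1}g-p\ket0$. Then $v$ is orthogonal to $\ket0$, and
\begin{equation}
\label{eq: action}
\begin{aligned}
A\ket0&=g+b, & Av&=(1-p)g-pb,\\
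A^{-1}g&=p\ket0+v,\qquad & A^{-1}b&=(1-p)\ket0-v.
\end{aligned}
\end{equation}
States will not be renormalized after measurements, so they depend linearly and continuously on $\psi$. Consider first the initial vector $\varphi_a$. For given $j$ and $m$, write $\mu=a+j+1$ and $c=(m+1)_j/(a+1)_j$, and define
\begin{align*}
z_{j,m}&=c\,F(-m,m+j;\mu), &
w_{j,m}&=c\,\frac m\mu\,F(1-m,m+j+1;\mu+1),\\
\beta_{j,m}&=c\,F(-m,m+j+1;\mu), &
\gamma_{j,m}&=c\,\frac{m+\mu}\mu\,F(-m,m+j+1;\mu+1).
\end{align*}
It will be shown by induction on $n$ that, after step $n$, the component with counter $j<N$ is zero for $j>n$, and otherwise equals $g^{\otimes j}\otimes X\otimes\ket0^{\otimes(N-j-1)}\otimes\varphi_a$, with $\varphi_a\in\HH_j$ and
\begin{equation}
\label{eq: state}
X=\begin{cases}
z_{j,m}\ket0+w_{j,m}v, & n=j+2m,\\
-\kappa\gamma_{j,m}\,g+\beta_{j,m}b, & n=j+2m+1,
\end{cases}
\qquad \kappa=\frac{m-a}{m+\mu}.
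\end{equation}
This holds for $n=0$.

Comparing coefficients of $p^k$ gives the contiguous relations
\begin{align}
\label{eq: cont 1}
F(x,y+1;\mu)-F(x,y;\mu)&=\frac{xp}{\mu}F(x+1,y+1;\mu+1),\\
\label{eq: cont 2}
\mu F(x,y;\mu)-xF(x+1,y;\mu+1)&=(\mu-x)F(x,y;\mu+1).
\end{align}
Apply \eqref{eq: cont 1} with $(x,y)=(-m,m+j)$ and $(m+j+1,-m-1)$, and \eqref{eq: cont 2} with $(x,y)=(-m,m+j+1)$ and $(m+j+1,-m)$. Since $F$ is symmetric in $x$ and $y$, this yields, in the same order,
\begin{align}
\label{eq: rec 1}
\beta_{j,m}&=z_{j,m}-pw_{j,m}, &
\beta_{j,m}-pw_{j,m+1}&=\frac{m+1}{m+1+j}\,z_{j,m+1},\\
\label{eq: rec 2}
\gamma_{j,m}&=\beta_{j,m}+w_{j,m}, &
w_{j,m+1}&=\beta_{j,m}+\kappa\gamma_{j,m}.
\end{align}
By \eqref{eq: action}, \eqref{eq: rec 1} and \eqref{eq: rec 2}, part (a) of the next step turns the two vectors in \eqref{eq: state} respectively into
\begin{equation}
\label{eq: after call}
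\gamma_{j,m}g+\beta_{j,m}b,\qquad \frac{m+1}{m+1+j}\,z_{j,m+1}\ket0+w_{j,m+1}v.
\end{equation}
For $j=0$ the second of these already has the form \eqref{eq: state}, and (b) does not act on it.

Now consider (b) for $n=i+2m$, so that $\eta_{n,i}=m/(m+i)$ and $\eta'_{n,i}=\sqrt{ni}/(m+i)$. The terms containing $b$ or $v$ are not affected. The remaining terms with counters $i-1$ and $i$ have the same register content, $g^{\otimes i}\otimes\ket0^{\otimes(N-i)}$. Their auxiliary components are $f=\gamma_{i-1,m}\varphi_a$ and, for $i<N$, $h=\eta_{n,i}z_{i,m}\varphi_a$. This includes the case $m=0$, in which $h=0$. From the definitions,
\begin{equation}
\label{eq: match}
K_{n,i}f=\frac{m-a}{m+a+i}\,f,\qquad T_{n,i}f=\eta'_{n,i}\,z_{i,m}\varphi_a.
\end{equation}
For $i<N$ the new component with counter $i$ is thus $z_{i,m}\varphi_a$, which completes the induction.

Moreover, $\eta'_{n,i}h=\eta_{n,i}T_{n,i}f$ for $i<N$, and $h=0$ for $i=N$ because of (c). These linear relations extend from the vectors $\varphi_a$ to every $\psi$. They imply that \eqref{eq: transfer} preserves the norm of the state, so (b) never fails.

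By \eqref{eq: match}, the component with counter $N$ at step $n=N+2m$ is $\ket{\mathrm s}^{\otimes N}$ multiplied by
\begin{equation}
\label{eq: amplitude}
p^{N/2}\eta'_{n,N}z_{N,m}=p^{N/2}\sqrt{nN}\,\frac{(m+1)_{N-1}}{(a+1)_N}\,F(-m,m+N;N+a+1).
\end{equation}
On the other hand, $\langle f_p,e_m\rangle_0=p^{N/2}\int_0^1f(\rho)e_m(p\rho)N\rho^{N-1}\diff\rho$, and
\[
\int_0^1(1-\rho)^a\rho^k\,N\rho^{N-1}\diff\rho=\frac{N!}{(a+1)_N}\,\frac{(N)_k}{(N+a+1)_k}.
\]
Integrating \eqref{eq: e} term by term shows that \eqref{eq: amplitude} equals $\langle(\varphi_a)_p,e_m\rangle_0$. By linearity and continuity, the output component for a general profile is $\langle\psi_p,e_m\rangle_0\ket{\mathrm s}^{\otimes N}$. This proves \eqref{eq: law}. The probabilities sum to $\|\psi_p\|_0^2=1$, so the rule stops almost surely. Lastly, \eqref{eq: law a} follows from $\|\varphi_a\|_0^2=N!/(2a+1)_N$.
\end{proof}

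\subsection{Minimum expected cost}

For $r\in\{1,2\}$, let
\begin{equation}
\label{eq: Lambda}
\Lambda_r=\min_f\frac{\int|\xi|^r|\hat f(\xi)|^2\diff\xi}{\int|\hat f(\xi)|^2\diff\xi},
\end{equation}
where $f$ ranges over the nonzero functions in $L^2(\mathbb R^{2N})$ that vanish outside the unit ball, and $\hat f$ is the Fourier transform. This is the first Dirichlet eigenvalue of $(-\Delta)^{r/2}$ in the ball. It is simple, with an eigenfunction of constant sign, which is therefore radial (see \cite{Dyda17}). Write $\lambda_N=\Lambda_1$. As is well known, $\Lambda_2=\tau_N^2$, where $\tau_N$ is the first positive zero of $J_{N-1}$, and $\tau_N=N+(1.8557\ldots)N^{1/3}+O(1)$.

\begin{theorem}
\label{thm: minimax}
Let $N\ge1$ and $r\in\{1,2\}$. Let $\psi$ be the real profile for which $\psi(|x|^2)$ attains the minimum in \eqref{eq: Lambda}. The rule then satisfies, for every simulator with $0<p\le1$,
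\begin{equation}
\label{eq: upper}
\E[\vn]\le\frac{\lambda_N}{\sqrt p}\quad(r=1),\qquad\qquad \E[\vn^2]\le\frac{\tau_N^2}{p}\quad(r=2).
\end{equation}
Conversely, if $\Pi\neq I$ has rank at least $2$, every procedure that collects $N$ successes satisfies
\begin{equation}
\label{eq: lower}
\limsup_{p\to0}\ \sup_A\ p^{r/2}\E[\vn^r]\ge\Lambda_r,
\end{equation}
where the supremum is over simulators with success probability $p$. Furthermore, $N\le\lambda_N\le\tau_N$.
\end{theorem}

The converse rests on the following lemma.

\begin{lemma}
\label{lem: converse}
Let $r\in\{1,2\}$ and $C,t_0,\theta_1>0$. Suppose that for arbitrarily large integers $\ell$ there are even, nonnegative trigonometric polynomials $q_1,\ldots,q_\ell$, possibly depending on $\ell$, such that $\deg q_n\le2n$, $q_n(\theta)=O(\theta^{2N})$ as $\theta\to0$, $Q=\sum_nq_n\le1$, and
\begin{equation}
\label{eq: hyp}
\sum_{n=1}^\ell(n\theta)^rq_n(\theta)+(\ell\theta)^r(1-Q(\theta))\le C\qquad\text{for } t_0/\ell\le\theta\le\theta_1.
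\end{equation}
Then $C\ge\Lambda_r$.
\end{lemma}

\begin{proof}
Fix $\delta>0$, and let $W(t)=(\sin t)^2/t^2$. By the Fej\'er--Riesz theorem, $q_n=|R|^2$ on the real line for some $R(\theta)=\sum_{|k|\le n}R_ke^{\iu k\theta}$. This function has a zero of order at least $N$ at $0$. Hence $G(\theta)=\theta^{-N}R(\theta)W(\delta n\theta)$ is entire, and is bounded by a constant times $e^{(1+2\delta)n|\operatorname{Im}\theta|}$.

Write $G(\theta)=G_0(\theta^2)+\theta G_1(\theta^2)$, and define the entire function
\[
\Phi(\xi)=G_0(\xi\cdot\xi)+\sqrt{2N}\,\xi_1G_1(\xi\cdot\xi),\qquad \xi\in\mathbb C^{2N},\quad \xi\cdot\xi=\textstyle\sum_k\xi_k^2.
\]
The mean of $|\Phi|^2$ over the real sphere of radius $\theta$ is
\[
\tfrac12\left(|G(\theta)|^2+|G(-\theta)|^2\right)=\theta^{-2N}q_n(\theta)W(\delta n\theta)^2.
\]
In particular, $\Phi\in L^2(\mathbb R^{2N})$. Since $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$, the Paley--Wiener--Schwartz theorem shows that $\Phi$ is the Fourier transform of a function supported in the ball of radius $(1+2\delta)n$. Rescaling \eqref{eq: Lambda} then gives
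\begin{equation}
\label{eq: uncertainty}
(1+2\delta)^r\int_0^\infty(n\theta)^rq_n(\theta)W(\delta n\theta)^2\,\frac{\diff\theta}\theta
\ge\Lambda_r\int_0^\infty q_n(\theta)W(\delta n\theta)^2\,\frac{\diff\theta}\theta.
\end{equation}

Sum \eqref{eq: uncertainty} over $n\le\ell$. The function integrated against $\diff\theta/\theta$ on the left is at most $(\ell\theta)^r$ for $\theta<t_0/\ell$, at most $C$ for $t_0/\ell\le\theta\le\theta_1$, and at most $\delta^{-4}\theta^{r-4}$ for $\theta>\theta_1$. Its integral is thus at most $C\ln\ell+O(1)$.

On the right, $1-W(t)^2\le\min(1,t^2)\le t^r$ and \eqref{eq: hyp} imply that the summed function is at least $1-C(\ell\theta)^{-r}-C\delta^r$ for $t_0/\ell\le\theta\le\theta_1$. Its integral is thus at least $(1-C\delta^r)\ln\ell-O(1)$. Letting $\ell\to\infty$ gives $(1+2\delta)^rC\ge(1-C\delta^r)\Lambda_r$, and $\delta$ is arbitrary.
\end{proof}

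\begin{proof}[Proof of Theorem \ref{thm: minimax}]
In the proof of \eqref{eq: upper}, $n$ ranges over the values $N+2m$, and $c_n=\langle\psi_p,e_m\rangle_0$.

\emph{Upper bound for $r=1$.} For $f\in\HH_0$, define
\[
(Hf)(u)=\sqrt{2N}\,u\int_0^1f(t^2)J_{N-1}(ut)\,t^N\diff t.
\]
The Fourier transform of $f(|x|^2)$, extended by zero outside the unit ball of $\mathbb R^{2N}$, is a constant multiple of $|\xi|^{-N}(Hf)(|\xi|)$. By Plancherel's theorem for the Hankel transform, $H$ is an isometry from $\HH_0$ into $L^2((0,\infty),\diff u/u)$. A change of variable gives $(H\psi_p)(u)=(H\psi)(u\sqrt p)$. Consequently
\begin{equation}
\label{eq: energy}
\int_0^\infty(H\psi_p)(u)^2\,\diff u=\frac{\lambda_N}{\sqrt p}.
\end{equation}
Zernike's formula \cite[sec.~9.2.1]{Born99} states that $He_m=\sqrt{2n}\,J_n$. Therefore
\begin{equation}
\label{eq: coefficient}
\sqrt n\,c_n=\int_0^\infty(H\psi_p)(u)\,B_n(u)\,\diff u,\qquad B_n(u)=\frac{\sqrt2\,nJ_n(u)}{u}.
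\end{equation}
Let $\omega_n(\phi)=e^{-\iu n\phi}-(-1)^ne^{\iu n\phi}$. From $2nJ_n(u)/u=J_{n-1}(u)+J_{n+1}(u)$ and Bessel's integral,
\[
B_n(u)=\frac{\sqrt2}{2\pi}\int_{-\pi}^{\pi}e^{\iu u\sin\phi-\iu n\phi}\cos\phi\,\diff\phi
=\frac{\sqrt2}{2\pi}\int_{-1}^1e^{\iu us}\,\omega_n(\arcsin s)\,\diff s.
\]
All the indices $n$ are positive and have the same parity. Hence the $B_n$ are all even or all odd, and the $\omega_n$ are orthogonal on $(-\pi/2,\pi/2)$ with squared norm $2\pi$. For any finite sequence $(d_n)$, Plancherel's theorem gives
\[
\int_0^\infty\Bigl|\sum_nd_nB_n\Bigr|^2\diff u
=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\Bigl|\sum_nd_n\omega_n\Bigr|^2\cos\phi\,\diff\phi\le\sum_n|d_n|^2.
\]
The map $(d_n)\mapsto\sum_nd_nB_n$ is thus a contraction into $L^2(0,\infty)$, and so its adjoint is also a contraction. By \eqref{eq: coefficient} and \eqref{eq: energy}, $\E[\vn]=\sum_nnc_n^2\le\lambda_N/\sqrt p$.

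\emph{Upper bound for $r=2$.} The hypergeometric equation for \eqref{eq: e} reads
\begin{equation}
\label{eq: jacobi}
Le_m=n^2e_m,\qquad Lf=N^2f-4\rho^{1-N}\left(\rho^N(1-\rho)f'\right)'.
\end{equation}
Let $\mathcal E(f,h)=\langle4\rho(1-\rho)f',h'\rangle_0$. For Lipschitz $f$, integration by parts gives $\mathcal E(f,e_m)=(n^2-N^2)\langle f,e_m\rangle_0$. The profile is now proportional to $\rho^{(1-N)/2}J_{N-1}(\tau_N\sqrt\rho)$. It is smooth and vanishes at $1$, so $\psi_p$ is Lipschitz. Bessel's inequality for $\mathcal E$ yields
\[
\E[\vn^2]-N^2\le\mathcal E(\psi_p,\psi_p)=\frac{\langle4\rho\psi',\psi'\rangle_0}{p}-\|2\rho\psi'\|_0^2.
\]
Here $\langle4\rho\psi',\psi'\rangle_0=\tau_N^2$. In addition $\langle2\rho\psi',\psi\rangle_0=-N$, and hence $\|2\rho\psi'\|_0\ge N$. This establishes \eqref{eq: upper}.

\emph{Lower bound.} Choose a unit vector $\ket{\mathrm o}$ in the kernel of $\Pi$, orthonormal vectors $\ket1,\ket2$ in its range, and a unitary $V$ with $V\ket0=\ket{\mathrm o}$. For $\zeta\in\mathbb R^2$, let $\ket\zeta=\zeta_1\ket1+\zeta_2\ket2$ and
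\[
A_\zeta=\exp\bigl(\ket\zeta\bra{\mathrm o}-\ket{\mathrm o}\bra\zeta\bigr)V.
\]
For $0<|\zeta|<\pi$ this simulator has $p=\sin^2|\zeta|$ and success state $\ket\zeta/|\zeta|$.

Given a procedure that collects $N$ successes, let $P_n(\zeta)$ be the probability that it stops after exactly $n$ calls. Let $\tilde P_n(\zeta)$ be the probability that, in addition, all $N$ output registers are found in state $\ket1$. Both are polynomials of degree at most $2n$ in the entries of $A_\zeta$ and their conjugates, and are thus analytic in $\zeta$. The output state is pure, so it is the same conditionally on each value of $\vn$. Therefore, near $\zeta=0$,
\[
(\zeta_1^2+\zeta_2^2)^N\tilde P_n(\zeta)=\zeta_1^{2N}P_n(\zeta).
\]
The polynomials $\zeta_1^2+\zeta_2^2$ and $\zeta_1$ are coprime. Unless $P_n=0$, it follows that $(\zeta_1^2+\zeta_2^2)^N$ divides the homogeneous part of lowest degree of $P_n$. In either case $P_n(\zeta)=O(|\zeta|^{2N})$, and in particular the constant $P_0$ is $0$.

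The entries of $A_{(\theta,0)}$ are trigonometric polynomials of degree at most $1$. Thus $q_n(\theta)=[P_n(\theta,0)+P_n(-\theta,0)]/2$ is an even, nonnegative trigonometric polynomial of degree at most $2n$, and $\sum_nq_n\le1$. The left side of \eqref{eq: hyp} is $\theta^r\E[\min(\vn,\ell)^r]$, averaged over the two signs. If $C$ exceeds the left side of \eqref{eq: lower}, then \eqref{eq: hyp} holds for small enough $\theta_1$ and all $\ell$. Lemma \ref{lem: converse} gives $C\ge\Lambda_r$, which proves \eqref{eq: lower}.

Finally, $\lambda_N\ge N$ follows from \eqref{eq: upper} with $p=1$, because $\vn\ge N$. The inequality $\lambda_N\le\tau_N$ follows from \eqref{eq: Lambda} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Distinct successes in a list}

The same constant governs a problem whose output is classical. Consider a deterministic simulator with $M$ possible seeds, of which an unknown subset $S$ produces the event of interest. A \emph{query} maps $\ket{x,y}$ to $\ket{x,y\oplus1_S(x)}$. For $D\ge N$, consider the quantum algorithms that, whenever $D\le|S|\le M/D$, stop with probability $1$ and output $N$ distinct elements of $S$. Let $C_N(M,D)$ be the infimum of the numbers $C$ for which one such algorithm makes at most $C\sqrt{M/|S|}$ queries on average, for all these $S$.

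\begin{theorem}
\label{thm: list}
For all $D\ge N\ge1$, $\liminf_{M\to\infty}C_N(M,D)\ge\lambda_N/2$. Furthermore,
\begin{equation}
\lim_{D\to\infty}\limsup_{M\to\infty}C_N(M,D)=\frac{\lambda_N}2.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that a constant $C$ is achieved for arbitrarily large $M$. Append $N$ queries to check the answer, and let the algorithm run forever if the check fails. Let each seed belong to $S$ independently with probability $p=\sin^2\theta$. Define $q_{2t}(\theta)$ as the probability of stopping after exactly $t$ queries, and $q_n=0$ for odd $n$.

For fixed $S$, that probability is a polynomial of degree at most $2t$ in the values $1_S(x)$ \cite{Beals01}. Thus $q_n$ is a polynomial of degree at most $n$ in $p$. It is bounded by $\Pr[|S|\ge N]=O(\theta^{2N})$.

Let $\ell=\lfloor\sqrt M\rfloor$ and $0<\delta<1$. By Chebyshev's inequality, $|S|$ lies between $(1-\delta)Mp$ and $(1+\delta)Mp$ except with probability at most $1/(\delta^2Mp)$. For $t_0$ large, $\theta_1$ small and $t_0/\ell\le\theta\le\theta_1$, this interval is contained in $[D,M/D]$. The left side of \eqref{eq: hyp} with $r=1$ is then at most
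\[
\frac{2C\theta}{\sqrt{(1-\delta)p}}+2N\theta+\frac{\ell\theta}{\delta^2Mp}
\le\frac{2C\theta_1}{\sqrt{1-\delta}\,\sin\theta_1}+2N\theta_1+\frac{3}{\delta^2t_0}.
\]
By Lemma \ref{lem: converse}, the last expression is at least $\lambda_N$. Letting $t_0\to\infty$, $\theta_1\to0$ and then $\delta\to0$ gives $C\ge\lambda_N/2$.

For the upper bound, let $\sin^2\theta=|S|/M$, and fix $k\ge1$. Let $A$ prepare the uniform superposition of seeds, apply $k$ Grover iterations, and compute $1_S$ into a flag that defines $\Pi$. Its success probability is $\sin^2((2k+1)\theta)$, and its success state is the uniform superposition over $S$ \cite{Boyer98}. A query is its own inverse, so the circuits for $A$ and $A^{-1}$ differ only in gates that make no queries. A call with controlled direction therefore takes $k+1$ queries.

Apply the rule of Theorem \ref{thm: minimax} with $r=1$, measure the $N$ registers, and repeat unless the results are distinct. Each attempt fails with probability at most $N^2/(2D)$. For large $D$, the expected number of queries is at most
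\[
\frac{(k+1)\lambda_N}{(1-N^2/(2D))\sin((2k+1)\theta)}.
\]
As $D\to\infty$, the product of this expression and $\sin\theta$ tends to $(k+1)\lambda_N/(2k+1)$, uniformly for $\sin^2\theta\le1/D$. Since $k$ is arbitrary, the result follows.
\end{proof}

\subsection{Estimation with guaranteed normalized error}

As in the classical rule, the stopping time also provides an estimate, at no additional cost.

\begin{theorem}
\label{thm: estimation}
Let $N\ge1$, and let $\psi$ be proportional to $\varphi_a$ for an integer $a\ge2$. For all $0<p\le1$,
\begin{equation}
\label{eq: second moment}
\E[\vn^2]=\frac{N(N+2a)}{2a-1}\left(\frac{2a}p-1\right).
\end{equation}
Consequently
\begin{equation}
\vy=\frac1{2a}\left(1+\frac{(2a-1)\,\vn^2}{N(N+2a)}\right)
\end{equation}
is an unbiased estimator of $1/p$. Irrespective of $p$, it satisfies
\begin{equation}
\label{eq: error}
(\E|p\vy-1|)^2\le\E[(p\vy-1)^2]\le\left(1+\frac1{a(2a-3)}\right)\left(1+\frac{2a-1}{N(N+2a)}\right)-1.
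\end{equation}
\end{theorem}

\begin{proof}
Since $a\ge2$, $\psi_p$ has a Lipschitz derivative. Integrating by parts twice in \eqref{eq: jacobi} gives $\langle L\psi_p,e_m\rangle_0=(N+2m)^2\langle\psi_p,e_m\rangle_0$. Let $L_0f=-4\rho^{1-N}(\rho^Nf')'$. Then
\[
pL\psi_p=\chi_p,\qquad \chi=(1-p)L_0\psi+pL\psi.
\]
By \eqref{eq: law}, $p\E[\vn^2]=\langle\chi,\psi\rangle_0$, which is affine in $p$. Likewise, $p^2\Var[\vn^2]$ is the squared norm of the component of $\chi$ orthogonal to $\psi$, which is convex in $p$. It thus suffices to evaluate these two expressions at $p=0$ and $p=1$.

With $\sigma=1-\rho$,
\[
\frac{L_0\psi}\psi=4a\left(\frac{N+a-1}\sigma-\frac{a-1}{\sigma^2}\right),\qquad
\frac{L\psi}\psi=(N+2a)^2-\frac{4a^2}\sigma.
\]
The required values are the means and variances of these functions of a beta variable $\vsigma$ with parameters $(2a+1,N)$. Its negative moments are $\E[\vsigma^{-k}]=\prod_{l=0}^{k-1}(N+2a-l)/(2a-l)$ for $k\le4$.

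At $p=0$, the mean and the second moment are
\[
\nu=\frac{2aN(N+2a)}{2a-1},\qquad \nu\,\frac{(2a-2)(N+1)(N+2a-1)}{2a-3},
\]
so the variance is $\nu^2$ times the right side of \eqref{eq: error}. At $p=1$, the mean is $N(N+2a)$ and the variance is $\nu^2(2a-1)/(N(N+2a))$, which is smaller. The means give \eqref{eq: second moment}. The variances give \eqref{eq: error}, because $p\vy-1=p(\vn^2-\E[\vn^2])/\nu$.
\end{proof}

\section{Discussion}

Theorem \ref{thm: minimax} identifies $\lambda_N/\sqrt p$ as the quantum counterpart of $N/p$. For a single success, $\lambda_1=2.006119\ldots$ \cite{Dyda17}. This is $1.454$ times the constant of restarted Grover search with known $p$, so the factor of about $1.5$ observed in \cite{Mizel09} is close to the best possible.

The gain from collecting the successes jointly appears for moderate $N$. For $N=10$, $\lambda_N\le\tau_N<13.36$, whereas ten restarted searches with known $p$ have constant $13.80$. For $N=65$, the value that guarantees a normalized MAE of $10\%$ in \cite{Mendo09}, $\lambda_N<71.7$. Separate searches have constant $89.7$ with restarts and known $p$, and $65\lambda_1\approx130.4$ with the optimal rule for unknown $p$.

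For large $N$, knowledge of $p$ cannot improve the leading term in the list problem. This follows from a standard estimate for polynomials with a zero of high order (compare \cite{Lorentz77}). Take $S$ random as in the proof of Theorem \ref{thm: list}, and let $Q(\theta)$ be the probability that a given algorithm has a checked answer within $t$ queries. Then $|Q(z)|\le e^{4t|\operatorname{Im}z|}$ on $\mathbb C$, and $Q$ has a zero of order at least $2N$ at $0$. Put $d=N/(2t)$ and $z=2ds/(1+s^2)$ with $|s|<1$. Since $|\operatorname{Im}z|\le\operatorname{Re}\sqrt{d^2-z^2}$, Schwarz's lemma bounds $|Q(z)\exp(-4t\sqrt{d^2-z^2})|$ by $|s|^{2N}$. Taking $s=e^{-y}$ with $y>0$ gives
\begin{equation}
Q(\theta)\le e^{-2N(y-\tanh y)}\qquad\text{for}\quad t=\frac{N}{2\theta\cosh y}.
\end{equation}
Thus $(1-o(1))N/(2\theta)$ queries, checks included, are needed as $N\to\infty$, even by an algorithm designed for the true $p=\sin^2\theta$. This parallels the classical comparison with a fixed sample size in \cite{Mendo09}.

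The optimal profiles use an infinite-dimensional auxiliary system. With $\psi$ proportional to $\varphi_a$, only the counter is needed, and $K_{n,i}$ and $T_{n,i}$ reduce to numbers. By \eqref{eq: second moment}, choosing $a$ of order $\sqrt N$ already gives $\sqrt p\,\E[\vn]\le N+O(\sqrt N)$. Choosing $a$ of order $N^{2/3}$ gives $N+O(N^{2/3})$, and by \eqref{eq: error} a normalized error of order $N^{-2/3}$ in the estimation of $1/p$, compared with $N^{-1/2}$ for the classical rule. For example, $N=65$ and $a=14$ guarantee a normalized MAE below $8.6\%$ with fewer than $79.2/\sqrt p$ calls on average. When only an estimate is wanted, amplitude estimation \cite{Brassard02} has a better dependence on the accuracy.

The analysis assumes noiseless operations, and does not address the number of elementary gates. Questions that remain open include the minimum cost when approximate copies are accepted, and the exact minimum for finite $N$ when $p$ is known.

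\section{Conclusion}

A quantum version of inverse binomial sampling has been constructed, and the distribution of its stopping time has been obtained explicitly. With the optimal profile, it collects $N$ exact copies of the success state in at most $\lambda_N/\sqrt p$ controlled calls on average, whatever the unknown $p$. For every $N$, and any proper success subspace of dimension at least $2$, no procedure guarantees a smaller constant. Half of this constant is asymptotically optimal for finding $N$ distinct marked items in a list in which they are numerous but sparse.

\end{document}
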